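# Truthful Auctions for Substitutes with Fewer Prices than Marginal Economies

Claude

*Autonomous unpublished manuscript*

## Abstract

The lower envelope prices of Lahaie and Lubin have $n$ affine pieces for each of $n$ bidders, one for every economy that contains her. We ask how many prices an auction needs if it must keep the guarantees of the Vickrey-Clarke-Groves (VCG) mechanism but may depart from its payments. We consider a fixed number $d$ of goods, each in many units, and integer strong substitutes valuations. We give a deterministic auction that implements an exactly efficient, strategy-proof and individually rational mechanism with no deficit, and quotes only $\tilde O(n^{d/(d+2)})$ price vectors. Bidders answer each quote with a demanded bundle and its value. They pay their VCG payments less small rebates, whose total can be held to any fixed fraction of VCG revenue. The exponent is optimal. When supplies and values range up to a sufficiently large polynomial in $n$, the deterministic communication complexity of these guarantees is $\tilde\Theta(n^{1+d/(d+2)})$ bits, against $\tilde\Theta(n^2)$ for VCG. For multi-unit auctions this means $n^{1/3}$ prices and $n^{4/3}$ bits, up to logarithmic factors.

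## 1 Introduction

An iterative Vickrey auction must clear the main economy and the $n$ marginal economies obtained by removing one bidder. Ausubel (2006) does so with a price path for each. Lahaie and Lubin (2025) merge these paths by quoting every bidder a lower envelope of affine prices, with one piece for each economy that contains her. The result is a universal competitive equilibrium (UCE) of dimension $n(n+d)$, where $d$ is the dimension of the underlying clearing prices. A single clearing price can therefore turn into quadratically many numbers.

The VCG mechanism is valued because it is efficient, strategy-proof, individually rational and free of deficits. Other Groves mechanisms share these properties. This raises a question about the envelope: *does an auction with all four properties need a piece for every marginal economy?*

We show that it does not, and determine how many it needs. Fix the number $d$ of goods, and assume integer strong substitutes valuations with supplies and marginal values at most $U$. For $0<\epsilon\le1$, let

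$$\kappa=\min\{n,\ (n/\epsilon)^{d/(d+2)}\}.$$

Our auction has all four properties, raises at least a $1-\epsilon$ fraction of VCG revenue on every profile, and quotes $\tilde O(\kappa)$ price vectors (Theorem 7). Conversely, when $U$ is a large enough polynomial in $n$ and the supply is suitably chosen, every deterministic protocol with these guarantees communicates $\Omega(n\kappa)$ bits, whether or not it uses prices (Theorem 9). The bounds match up to logarithmic factors in both $n$ and $\epsilon$. The case $\epsilon=1$ asks only that there be no deficit.

The exponent has a short explanation. If VCG revenue is $R$, at most $t$ bidders pay more than $R/t$, and we can afford a separate price for each of them. The remaining marginal economies clear, roughly speaking, in a region where the dual objective varies by $R/t$. There, $t$ tangents approximate a convex function to relative error $t^{-2/d}$. Equating $Rt^{-1-2/d}$ with an error of $\epsilon R/n$ per bidder gives $t=(n/\epsilon)^{d/(d+2)}$.

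*Incentives.* Approximating the payments is not enough, because a bidder who can influence her own error has a reason to misreport. We therefore run a separate search for each marginal economy, and the excluded bidder affects neither its queries nor the accuracy at which it stops. The main work is to show that these $n$ searches, which cannot coordinate, mostly ask the same questions. Their errors become rebates, so a losing bidder may receive a small payment. This is unavoidable: if negative payments are forbidden, $\Omega(n^2)$ bits are needed.

*Related Work.* UCE prices originate with Parkes and Ungar (2002) and Mishra and Parkes (2007). The closest lower bounds are those of Lahaie and Parkes (2008), who build on Nisan and Segal (2006). They show that for multi-unit substitutes, treating the economies separately is an asymptotically optimal way to verify the *exact* VCG outcome in several parameter regimes. If deficits are allowed, efficiency can be incentivized almost for free by paying each bidder the welfare of the others (Reichelstein, 1984; Fadel and Segal, 2009). Babaioff et al. (2008) and Dobzinski and Ron (2021) prove overheads for computing payments under other allocation rules. Single-call mechanisms avoid marginal economies, but they perturb the allocation and are truthful only in expectation (Babaioff et al., 2015; Wilkens and Sivan, 2015).

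Rebates that preserve the four properties are the subject of the redistribution literature (Bailey, 1997; Cavallo, 2006; Guo and Conitzer, 2009; Moulin, 2009), which aims to return as much money as possible. We use a fraction of the Bailey–Cavallo rebate as an allowance for error. The rate $t^{-2/d}$ is the classical one for approximating convex sets and functions (Dudley, 1974; Bronshtein, 1976). Our proof of the version we need uses the parametrization of Minty (1962), and our search is a variant of the cutting-plane method of Kelley (1960).

*Outline.* Section 2 gives the model. Section 3 shows when marginal economies can share a price. Section 4 presents the auction, and Section 5 proves the lower bound. Section 6 discusses special cases and complements, and Section 7 concludes.

## 2 The Model

A seller has $K_a\le U$ units of each good $a=1,\dots,d$, where $U$ is a positive integer. A *bundle* is an integer vector $x$ with $0\le x\le K$. There is a set $N$ of $n\ge3$ agents with quasi-linear utilities. Each valuation $v_i$ has $v_i(0)=0$ and marginal values in $\{0,\dots,U\}$. It also satisfies *strong substitutes*: it is gross substitutes when units are treated as distinct items or, equivalently, it is M$^\natural$-concave. For $d=1$ this means decreasing marginal values.

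Throughout, $d$ is fixed and $D=d(d+1)$. Implied constants depend only on $d$, and $\tilde O$ hides a factor $(\log nU)^{O(d^2)}$.

### 2.1 VCG Mechanism and Rebates

For an economy $I\subseteq N$, let $V(I)$ be its optimal welfare, and write $I^{-k}=I\setminus\{k\}$. Given an efficient allocation $(x_i)$, the VCG payment of agent $j$ is $g_j=V(N^{-j})-\sum_{i\ne j}v_i(x_i)$. The VCG revenue of economy $I$ is

$$\mathrm{Rev}(I)=\sum_{k\in I}V(I^{-k})-(|I|-1)V(I).$$

A *Groves mechanism* allocates efficiently and charges $h_j(v_{-j})-\sum_{i\ne j}v_i(x_i)$. It is strategy-proof for any functions $h_j$. It is individually rational if the *rebate* $V(N^{-j})-h_j$ is nonnegative.

**Definition.** A direct mechanism is *$\epsilon$-admissible* if it is efficient, strategy-proof and individually rational, and its payments sum to at least $(1-\epsilon)\mathrm{Rev}(N)$ on every profile.

A *protocol* is a deterministic procedure in which agents broadcast bits, and the transcript determines the allocation and payments. It *implements* the direct mechanism that results when all agents follow it.

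### 2.2 Price Structure

Prices lie in $B=[0,U]^d$. Define

$$u_i(p)=\max_x\,\{v_i(x)-p\cdot x\},\qquad L_I(p)=p\cdot K+\sum_{i\in I}u_i(p),\qquad F_I=L_I-V(I).$$

When the seller *quotes* a price $q$, each agent reports her lexicographically first demanded bundle and its value. This reveals $u_i(q)$ and a subgradient of $u_i$ at $q$. After a set $P$ of quotes, the seller knows the lower envelope

$$\rho_i(x)=\min_{q\in P}\{q\cdot x+u_i(q)\},$$

which dominates $v_i$ and agrees with it on the reported bundles. Clearing prices for all the economies give UCE prices of this form. The number of quotes is the number of pieces.

We adopt the convention $p_0=0$, so that the differences $p_a-p_b$ with $0\le a,b\le d$ include the prices themselves. A convex function $f$ is *L$^\natural$-convex* if $(p_0,\dots,p_d)\mapsto f(p_1-p_0,\dots,p_d-p_0)$ is submodular. The same submodularity condition defines the notion on $\mathbb Z^d$, where we allow the value $+\infty$. The class is closed under sums and under adding affine functions. We use four standard facts (Murota, 2003, Chapters 4, 6–8 and 11; Ausubel and Milgrom, 2002; Milgrom and Strulovici, 2009).

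- **(S1)** Each $u_i$ is L$^\natural$-convex. The hyperplanes on which some $p_a-p_b$ is an integer cut $\mathbb R^d$ into simplices with integer vertices, and $u_i$ is affine on each simplex.
- **(S2)** $V(I)=\min_BL_I$, and every minimizer is a competitive equilibrium price for $I$. A demand set is determined by the least and greatest values that $\sum_{a\in X}x_a$ takes on it, for each set $X$ of goods.
- **(S3)** $V$ is a submodular function of $I$.
- **(S4)** If $\psi$ is an integer-valued L$^\natural$-convex function on $\mathbb Z^d$ with nonempty bounded domain, then $x\mapsto\min_p\{\psi(p)+p\cdot x\}$ is M$^\natural$-concave on every integer box.

By (S3), removing an agent cannot raise revenue:

$$\mathrm{Rev}(N)-\mathrm{Rev}(N^{-j})=\sum_{k\ne j}\big[V(N^{-j})+V(N^{-k})-V(N)-V(N\setminus\{j,k\})\big]\ge0.\tag{1}$$

## 3 Sharing Prices Across Economies

A *$\tau$-minimizer* of $f$ is a point of $B$ where $f\le\min_Bf+\tau$. For a nonempty compact set $E\subseteq B$, let $\gamma_{ab}=\max_{p\in E}(p_a-p_b)$. The *hull* of $E$ is

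$$\langle E\rangle=\{p:\ p_a-p_b\le\gamma_{ab}\text{ for all }a\ne b\}\subseteq B.$$

It is defined by $D$ constraints. Its *widths* are $w_{ab}=\gamma_{ab}+\gamma_{ba}$. Positive widths define a norm $\|z\|_w=\max_{a<b}|z_a-z_b|/w_{ab}$.

**Lemma 1.** (a) If $f$ is L$^\natural$-convex and nonnegative on $B$, then $\max_{\langle E\rangle}f\le D\max_Ef$.

(b) If the widths are positive, then in the norm $\|\cdot\|_w$ the hull has diameter at most 1 and contains the ball of radius $1/D$ around some point of $\mathrm{conv}\,E$.

*Proof.* (a) Work in $\mathbb R^{d+1}$, where adding a constant to all coordinates does not change the price represented. The vectors representing points of $B$ form a lattice. On this lattice, submodularity and nonnegativity bound both $f(p\vee q)$ and $f(p\wedge q)$ by $f(p)+f(q)$.

Let $z\in\langle E\rangle$. For each $a\ne b$, take $e^{ab}\in E$ attaining $\gamma_{ab}$, and shift it so that $e^{ab}_a=z_a$. Then $e^{ab}_b\le z_b$. Hence $z=\bigvee_a\bigwedge_{b\ne a}e^{ab}$, and $f(z)\le\sum_{a\ne b}f(e^{ab})$.

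(b) The diameter bound is immediate. The point $e^{ba}$ has slack $w_{ab}$ in constraint $(a,b)$. So the average of the $D$ points $e^{ab}$ has slack at least $w_{ab}/D$ in each constraint $(a,b)$. ∎

In the next two lemmas, the functions $r_i:\mathbb R^d\to\mathbb R$ for $i\in I$ are L$^\natural$-convex and nonnegative on $B$, and $R=\sum_ir_i$. We are also given $G>0$, a set $J\subseteq I$, and points $p^j\in B$ such that

$$\sum_{i\ne j}r_i(p^j)\le G\qquad\text{for all }j\in J.\tag{2}$$

**Lemma 2.** There is a set $J_0\subseteq J$ of at most $D$ agents such that $R\le2DG$ on the hull of $\{p^j:j\in J\setminus J_0\}$.

*Proof.* For each $a\ne b$, put into $J_0$ an agent maximizing $p^j_a-p^j_b$. By (2), $\sum_{i\notin J_0}r_i\le G$ at the points of $J_0$, and their hull contains every $p^j$. Also by (2), $\sum_{i\in J_0}r_i\le G$ at the points of $J\setminus J_0$. Apply Lemma 1(a) to each of the two sums. ∎

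**Lemma 3.** Suppose in addition that each $p^j$ is an integer vector that minimizes $\Phi_j(p)=\sum_{i\ne j}r_i(p)+y^j\cdot p$ over $B$, for some $y^j\in\mathbb R^d$. For $0<\tau\le G$, there is a set of $\tilde O((G/\tau)^{d/2})$ points that contains a $\tau$-minimizer of every $\Phi_j$.

*Proof.* Give each agent in $J_0$ her own point. Let $A$ be the hull of the remaining points and let $\Gamma=2DG$, so that $0\le R\le\Gamma$ on $A$. Let $s^j+y^j$ be a subgradient of $r_j$ at $p^j$. Since $R(p)=\Phi_j(p)+r_j(p)-y^j\cdot p$, every $q\in B$ satisfies

$$R(q)-R(p^j)-s^j\cdot(q-p^j)\ \ge\ \Phi_j(q)-\Phi_j(p^j)\ \ge\ 0.\tag{3}$$

The slacks of $p^j$ in the constraints of $A$ are integers in $[0,2U]$. Classify the agents by the binary lengths of these $D$ slacks, treating zero separately. This gives $\tilde O(1)$ classes. If $j,k,l$ lie in one class, then $p^j+p^k-p^l$ has nonnegative slacks and so lies in $A$. By (3), $|s^j\cdot(p^k-p^l)|\le\Gamma$.

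Among the points of a class, choose a simplex of maximum volume in their affine hull. Let $o$ be one of its vertices and $b_1,\dots,b_e$ its edges from $o$, where $e\le d$. By Cramer's rule, $p^j=o+\sum_h\xi^j_hb_h$ with $\xi^j\in[-1,1]^e$. Define $\eta^j\in[-1,1]^e$ by $\eta^j_h=s^j\cdot b_h/\Gamma$. Adding (3) for $j$ at $q=p^k$ to (3) for $k$ at $q=p^j$ gives

$$\Phi_j(p^k)-\Phi_j(p^j)\le(s^k-s^j)\cdot(p^k-p^j)=\Gamma(\eta^k-\eta^j)\cdot(\xi^k-\xi^j)\le\frac\Gamma4\big\|(\xi^k+\eta^k)-(\xi^j+\eta^j)\big\|_2^2.$$

Partition $[-2,2]^e$ into $O((\Gamma/\tau)^{d/2})$ parts of diameter at most $\sqrt{\tau/\Gamma}$. Agents whose vectors $\xi^j+\eta^j$ fall in the same part can all use the point of any one of them. ∎

## 4 Iterative Auction

Lemma 3 selects shared prices using everyone's valuations, which a strategy-proof auction cannot do directly. We first design a search that does not need to know the selection. Two runs of it will draw their quotes from the same small set whenever their objectives have a near-minimizer in common.

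### 4.1 Dyadic Search

Let $\Lambda=d(n+2)U^2$, $m=\lceil\log_2(8\Lambda)\rceil$ and $M=2mD(16D+1)$. The procedure $\mathrm{Search}(I,y,\tau)$ takes an economy $I$, an extra supply $y\in[0,U]^d$ and a tolerance $\tau\ge1/4$. It approximately minimizes $f(p)=L_I(p)+y\cdot p$ over $B$.

This function is $(\Lambda/U)$-Lipschitz in the maximum norm. It therefore varies by at most $\Lambda$ on $B$, and its set of $\tau$-minimizers has all its widths in $[1/(4\Lambda),2U]$.

A *shape* assigns a power of two $\ell_{ab}$, possibly fractional, to each pair $a<b$. A *cell* of this shape is a nonempty set

$$\{p\in B:\ k_{ab}\ell_{ab}\le p_a-p_b\le(k_{ab}+1)\ell_{ab}\text{ for all }a<b\}$$

with integers $k_{ab}$. A cell is a lattice, so it has a least point. The search starts by quoting $0$ and then repeats the following steps.

1. Let $\hat f\le f$ be the maximum of the tangents to $f$ obtained from its quotes so far. Let $\overline f$ be the least value of $f$ at those quotes, and let $Z=\{p\in B:\hat f(p)\le\overline f+\tau\}$.
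2. Let $w$ be the widths of $Z$, and let $\ell_{ab}$ be the largest power of two not exceeding $w_{ab}/M$.
3. Quote the least point of each cell of shape $\ell$ that meets $Z$. If none of these is new to this search, return $\overline f$ and $\underline f=\min_B\hat f$.

**Lemma 4.** The search terminates with $\underline f\le\min_Bf\le\overline f<\underline f+3\tau$. For each $z\in B$ there is a set $\mathcal Q(z)$ of $\tilde O(1)$ prices, depending only on $z$, $d$, $n$ and $U$, such that every search for which $z$ is a $\tau$-minimizer makes all its quotes in $\mathcal Q(z)$.

The proof is in Appendix A.

When $y=0$, the search also yields a *provisional allocation*. By the minimax theorem, some convex combination of the tangents has minimum $\underline f$ over $B$. Let $\hat x_i$ and $\hat v_i$ be the corresponding averages of the bundles and values reported by agent $i\in I$. Then $u_i(p)\ge\hat v_i-p\cdot\hat x_i$, and

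$$\underline f=\sum_i\hat v_i-U\sum_a\Big(\sum_i\hat x_{ia}-K_a\Big)^+.$$

Give any unsold quantities to some agent. Take back any excess quantities, lowering the holder's $\hat v_i$ by $U$ per unit. Neither step breaks the inequality $u_i(p)\ge\hat v_i-p\cdot\hat x_i$ on $B$. We obtain $\hat x_i\ge0$ with $\sum_i\hat x_i=K$ and $\sum_i\hat v_i=\underline f$, together with L$^\natural$-convex functions

$$r_i(p)=u_i(p)+p\cdot\hat x_i-\hat v_i\ge0\quad\text{on }B,\qquad F_I\le\sum_{i\in I}r_i\le F_I+3\tau.\tag{4}$$

For the analysis, define the provisional payments

$$\hat g_k=V(I^{-k})-\sum_{i\in I^{-k}}\hat v_i=\min_{p\in B}\Big\{p\cdot\hat x_k+\sum_{i\in I^{-k}}r_i(p)\Big\}\ge0.\tag{5}$$

The minimum is attained at every minimizer of $L_{I^{-k}}$. Summing over $k$ gives

$$\mathrm{Rev}(I)\ge\sum_{k\in I}\hat g_k-3n\tau.\tag{6}$$

### 4.2 The Auction

The path for agent $j$ may stop as soon as its error is below $\epsilon\,\mathrm{Rev}(N^{-j})/n$. To detect this without computing the revenue, it looks for many agents whose holdings would be valuable as extra supply. The value of extra supply $y$ to economy $I$ is

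$$\omega_I(y)=\min_{p\in B}\{F_I(p)+y\cdot p\}.$$

Let $Y$ be the set of vectors whose coordinates are zero or powers of two in $[1/(2dU),U]$, so that $|Y|=\tilde O(1)$. Let $y_k$ be the largest element of $Y$ below $\hat x_k$. Then $p\cdot y_k\le p\cdot\hat x_k\le2p\cdot y_k+1$ on $B$. Finally, set $\nu=n/\epsilon$ and $t=2D\lceil\nu^{d/(d+2)}\rceil$.

> **Algorithm 1: Auction with Shared Prices**
>
> 1. Run $\mathrm{Search}(N,0,1/4)$. Quote all integer roundings of its best price, and select one that minimizes $L_N$. Collect the demand sets at this price and choose a market-clearing allocation $(x_i)$.
> 2. For each agent $j$, run the following *path* on $I=N^{-j}$. Initially every $y\in Y$ is *live*, and $\tau$ is the least power of two that is at least $\Lambda$.
>    - (a) Set $G=18\nu^{2/(d+2)}\tau$. Run $\mathrm{Search}(I,0,\tau)$ to obtain $\underline f$, $\overline f$ and the vectors $y_k$.
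>    - (b) For each live $y$, run $\mathrm{Search}(I,y,G)$. If its lower bound exceeds $\overline f+G$, declare $y$ *dead*.
>    - (c) If $\tau=1/4$, or if $y_k$ is dead for at least $t$ agents $k\in I$, set $h_j=\lceil\underline f\rceil$ and stop. Otherwise halve $\tau$ and return to (a).
> 3. Collect the values $v_i(x_i)$, and charge each agent $j$ the amount $h_j-\sum_{i\ne j}v_i(x_i)$.

All choices follow fixed rules. A price is announced only once, and the answers are stored. Each search reads only the answers to its own quotes from agents in its own economy. Thus $h_j$ is a function of $v_{-j}$.

We call each value of $\tau$ a *level*. Note that $G\ge\max\{1,\tau\}$ and that $y=0$ never dies. By Lemma 4, after step (b),

$$\omega_I(y)>G\ \text{ if }y\text{ is dead},\qquad\omega_I(y)\le7G\ \text{ if }y\text{ is live}.\tag{7}$$

Abbreviate $F_j=F_{N^{-j}}$ and $\omega_j=\omega_{N^{-j}}$. For each unordered pair of agents, fix a minimizer $p^{jk}=p^{kj}$ of $L_{N\setminus\{j,k\}}$ over $B$. These prices are used only in the analysis.

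**Lemma 5.** (a) The rebate satisfies $0\le V(N^{-j})-h_j\le\epsilon\,\mathrm{Rev}(N^{-j})/n$.

(b) Suppose path $j$ enters a level with parameter $G$, and let $H=72DG$. Then $\omega_j(y)\le H$ for every live $y$, and $F_j(p^{jk})\le H$ for all but $t+D$ agents $k\ne j$.

*Proof.* (a) Since $V(I)$ is an integer, the rebate lies in $[0,3\tau)$, and it is zero if $\tau=1/4$. So suppose that at least $t$ agents have a dead $y_k$.

Consider the agents $k$ with $\hat g_k\le G/(2D+1)$. By (5), Lemma 2 applies to their points $p^{jk}$ with this bound in (2). By (4), all but $D$ of them satisfy $F_j(p^{jk})\le2DG/(2D+1)$. They also satisfy $y_k\cdot p^{jk}\le\hat g_k$. Hence $\omega_j(y_k)\le G$, and $y_k$ is not dead.

It follows that at least $t-D\ge t/2$ agents have $\hat g_k>G/(3D)$. Since $tG\ge36D\nu\tau$, inequality (6) gives

$$\mathrm{Rev}(I)\ge\frac{tG}{6D}-3n\tau\ge3\nu\tau.$$

The rebate is therefore at most $\mathrm{Rev}(I)/\nu$.

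(b) At the first level, both $F_j$ and $\omega_j$ are at most $\Lambda\le G$. At a later level, consider the preceding one, which had parameter $G'=2G$ and did not stop. The bound on $\omega_j$ follows from (7).

At that level fewer than $t$ agents had a dead $y_k$. For any other agent $k$, evaluate (5) at a price attaining $\omega_j(y_k)$. By (4) and (7),

$$\hat g_k\le2\omega_j(y_k)+1+3G'\le18G'.$$

By Lemma 2 and (4), all but $D$ of these agents satisfy $F_j(p^{jk})\le36DG'=H$. ∎

### 4.3 Counting the Quotes

A path continues only if most agents can be removed without moving the price far. The price $p^{jk}$ is then nearly optimal both without $j$ and without $k$, which keeps the two paths close together.

**Lemma 6.** Fix a level and a vector $y\in Y$. Let $J$ be the set of agents whose paths enter this level with $y$ live. There is a set of $\tilde O(\nu^{d/(d+2)})$ points that contains a $\tau$-minimizer of $F_j(p)+y\cdot p$ for every $j\in J$.

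*Proof.* Let $S_j=\{p\in B:F_j(p)\le H\}$ and $A_j=\langle S_j\rangle$. By Lemma 1(a), $0\le F_j\le DH$ on $A_j$. By (S1), $F_j(p)+y\cdot p$ has an integer minimizer $p^j$ over $B$. It lies in $S_j$ because $\omega_j(y)\le H$.

Classify the agents by the widths of $A_j$, rounded down to powers of two. This gives $\tilde O(1)$ classes. Fix a class, and measure distance in the norm defined by its rounded widths. By Lemma 1(b), each $A_j$ in the class has diameter at most 2 and contains a ball of radius $1/D$, centered at some $c_j$.

Within the class, draw an arc from $j$ to $k$ if $p^{jk}\notin S_j$. By Lemma 5(b), all out-degrees are at most $t+D$. Hence some agent $k$ has in-degree at most $t+D$. Give each of her at most $2(t+D)$ neighbors $j$ the point $p^j$. For every other agent $j$ in the class, $S_j$ meets $S_k$, so $\|c_j-c_k\|\le4$.

Split these remaining agents into $O(1)$ groups, in each of which the centers are within $1/(2D)$ of one another. Fix a group and one of its centers $c$. The ball of radius $1/(2D)$ around $c$ lies in $A_j$ for every $j$ in the group.

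For each $i\in N$, take a bundle $z_i$ demanded at $c$, and define

$$r_i(p)=u_i(p)-u_i(c)+z_i\cdot(p-c)\ge0.$$

For $j$ in the group, $s=K-\sum_{i\ne j}z_i$ is a subgradient of $F_j$ at $c$, and

$$\sum_{i\ne j}r_i(p)=F_j(p)-F_j(c)-s\cdot(p-c).$$

The point $c'=c-(p^j-c)/(4D)$ lies in $A_j$. Hence

$$-s\cdot(p^j-c)=4D\,s\cdot(c'-c)\le4D\big(F_j(c')-F_j(c)\big)\le4D^2H.$$

Therefore $\sum_{i\ne j}r_i(p^j)\le5D^2H$. Moreover, $F_j(p)+y\cdot p$ differs from $\sum_{i\ne j}r_i(p)$ by an affine function. Lemma 3 now serves the whole group with $\tilde O((H/\tau)^{d/2})$ points. Both $t$ and $(H/\tau)^{d/2}$ are $O(\nu^{d/(d+2)})$. ∎

**Theorem 7.** Fix $d$ and let $0<\epsilon\le1$. For the strong substitutes valuations of Section 2, Algorithm 1 implements an $\epsilon$-admissible Groves mechanism. Every agent pays her VCG payment less a rebate in $[0,\epsilon\,\mathrm{Rev}(N)/n]$. The auction quotes $\tilde O(\kappa)$ price vectors and communicates $\tilde O(n\kappa)$ bits.

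*Proof.* The search in step 1 finds a price where $L_N<V(N)+1$. By (S1), the same inequality holds at a vertex of a simplex containing that price, and this vertex can be taken to be one of its roundings. Since $L_N$ is an integer there, the vertex is a minimizer. By (S2), the allocation is efficient and each demand set is described by $O(1)$ integers. The claims about payments follow from Lemma 5(a) and (1).

There are $\tilde O(1)$ pairs consisting of a level and a vector $y$. For each pair, Lemma 6 gives $\tilde O(\nu^{d/(d+2)})$ points $z$. A $\tau$-minimizer is also a $G$-minimizer. So by Lemma 4, every quote in steps 2(a) and 2(b) lies in one of the sets $\mathcal Q(z)$.

Each path also makes only $\tilde O(1)$ quotes on its own, which gives the alternative bound $\tilde O(n)$. Finally, each quote and each answer has $O(\log nU)$ bits. ∎

The iterative form needs no activity rule. Cut off step 1 and each path at its worst-case length, and use the empty allocation if step 1 fails. If the other agents answer sincerely, then nothing agent $j$ says affects $h_j$, and her utility is the true welfare of the final allocation minus $h_j$. Sincere bidding is therefore an ex post Nash equilibrium.

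## 5 Lower Bound

On a discrete domain, an efficient strategy-proof mechanism need not be exactly a Groves mechanism. We use the following finite version of the argument of Holmström (1979). Let $b_i(v_{-i})$ denote the utility of agent $i$ when her valuation is zero. Individual rationality gives $b_i\ge0$.

**Lemma 8.** Consider an efficient, strategy-proof mechanism on a domain that contains $\lambda w$ for $\lambda=0,\dots,\sigma$, where $w$ is a monotone valuation. If $v_i=\sigma w$, then the payment of agent $i$ is within $w(K)$ of $g_i-b_i(v_{-i})$.

*Proof.* Fix $v_{-i}$, and let $\xi(\lambda)$ be the $w$-value of the bundle that $i$ receives with valuation $\lambda w$. When $\lambda$ rises by one, strategy-proofness places the increase in her utility in $[\xi(\lambda),\xi(\lambda+1)]$. Efficiency places the increase in optimal welfare in the same interval. Summing over $\lambda$, her utility is within $\xi(\sigma)-\xi(0)\le w(K)$ of $b_i+V(N)-V(N^{-i})$. ∎

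**Theorem 9.** Fix $d$, and let $n\ge320d^2$, $U\ge500d^2n^5$ and $0<\epsilon\le1$. For a suitable supply $K$, every protocol that implements an $\epsilon$-admissible mechanism on the domain of Section 2 communicates $\Omega(n\kappa)$ bits in the worst case. If the mechanism never makes a payment to an agent, then for a suitable supply the bound is $\Omega(n^2)$.

*Proof.* Let $T$ be the largest integer with

$$T^d\le n/4\qquad\text{and}\qquad T^{d+2}\le\frac{n}{320d^2\epsilon}.$$

Then $T\ge1$ and $T^d=\Omega(\kappa)$. Let $\Pi=\{0,\dots,T\}^d$ and $\Pi'=\{0,\dots,T-1\}^d$.

*Small agents.* Let $Q(p)=\sum_{0\le a<b\le d}(p_a-p_b)^2$ and $\mu=2dT+1$. For $\beta:\Pi\to\{0,1\}$ vanishing outside $\Pi'$, define

$$\psi_\beta(p)=Q(p)-\mu\sum_{a=1}^dp_a+\beta(p)$$

on $\Pi$, and $\psi_\beta=+\infty$ elsewhere.

This function is L$^\natural$-convex. Indeed, the submodular inequality is an equality for comparable $p,p'\in\mathbb Z^{d+1}$. Otherwise there are $a,b$ with $p_a>p_a'$ and $p_b<p_b'$. The term $(p_a-p_b)^2$ then contributes slack $2(p_a-p_a')(p_b'-p_b)\ge2$. The other terms of $Q$ are submodular, and $\beta$ costs at most 2.

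The partial derivatives of $Q$ on $[0,T]^d$ are at most $2dT$ in absolute value. So $\psi_\beta$ is minimized at $(T,\dots,T)$, with a value $\psi^*$ that does not depend on $\beta$. By (S4),

$$v_\beta(x)=\min_{p\in\Pi}\{\psi_\beta(p)+p\cdot x\}-\psi^*$$

is a strong substitutes valuation with $v_\beta(0)=0$ and marginal values in $\{0,\dots,T\}$.

For $q\in\Pi'$, let $z(q)=\mu\mathbf 1-\nabla Q(q)$, an integer vector with coordinates in $[1,5dT]$. We have

$$\psi_\beta(p)+p\cdot z(q)=Q(p-q)-Q(q)+\beta(p).$$

Since $Q(p-q)\ge1$ for $p\ne q$, this is minimized at $p=q$. Hence $z(q)$ is demanded at price $q$, and

$$v_\beta(z(q))=\beta(q)-Q(q)-\psi^*.\tag{8}$$

The instance has $n'=\lfloor n/2\rfloor$ small agents, with independent uniformly random functions $\beta_i$.

*Large agents.* Set $K=n'\sum_{q\in\Pi'}z(q)$. For each $q\in\Pi'$ there is one large agent, with valuation $(T+1)\sum_a\min\{x_a,n'z_a(q)\}$. The large agents occupy uniformly random distinct positions among those not held by small agents. All other agents have valuation zero.

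The unique efficient allocation gives large agent $q$ the bundle $n'z(q)$. If she is removed, the price $q$ clears the market, with each small agent taking $z(q)$. By (8), her VCG payment is

$$g_q=C_q+\sum_i\beta_i(q),\tag{9}$$

where $C_q$ does not depend on the $\beta_i$.

With or without her, welfare and every agent's value are at most

$$W=(T+1)\sum_aK_a\le10d^2n'T^{d+2}.$$

Multiply all valuations by $\sigma=48W$, and measure money in units of $\sigma$. The resulting valuations respect the bound $U$, and the error in Lemma 8 is at most $\eta=1/48$.

*Rebates are small on average.* Consider the profile in which large agent $q$ is replaced by a zero agent. By Lemma 8 and the revenue guarantee, the $b_j$ at this profile sum to at most $\epsilon W+n\eta$. Conditional on this profile, the position of $q$ is uniform over at least $n/4$ zero positions. Her term $b_q$ does not depend on her own valuation, so it equals the term of that position in this profile. Thus

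$$\mathbb E\,b_q\le4\epsilon W/n+4\eta\le n'/8+4\eta.$$

Fix the positions so that $\mathbb E\sum_qb_q\le T^d(n'/8+4\eta)$, where the expectation is now over the $\beta_i$ alone.

*The transcript fixes many bits.* The inputs $(\beta_i)$ that produce a given transcript form a product set. Let $\phi_q$ be the number of agents $i$ for whom $\beta_i(q)=1$ throughout this set. The set contains an input with $\sum_i\beta_i(q)=\phi_q$. By (9), Lemma 8 and $b_q\ge0$, the payment of $q$ at that input is at most $C_q+\phi_q+\eta$.

At the actual input the payment is the same, and it is at least $C_q+\sum_i\beta_i(q)-b_q-\eta$. Therefore

$$\mathbb E\sum_q\phi_q\ge T^d\Big(\frac{n'}2-\frac{n'}8-6\eta\Big)\ge\frac{n'T^d}4.$$

A transcript has probability at most $2^{-\sum_q\phi_q}$. Its entropy, and hence its expected length, is at least $n'T^d/4=\Omega(n\kappa)$.

If no agent is ever paid, then every $b_j$ is zero. The second constraint on $T$ can then be dropped, which gives $T^d=\Omega(n)$. ∎

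Suppose $U$ is polynomial in $n$ and at least as large as the theorem requires. Then any auction that implements such a mechanism and collects $O(\log n)$ bits per agent per quote needs $\Omega(\kappa/\log n)$ quotes.

## 6 Applications

### 6.1 Multi-Unit and Product-Mix Auctions

The case $d=1$ is the multi-unit auction with decreasing marginal values. The case $d=2$ covers a two-good product-mix auction (Klemperer, 2010) with fixed supplies, in the version where bidders may express general strong substitutes preferences (Baldwin et al., 2024).

The table gives the worst-case number of bits needed for an efficient, strategy-proof and individually rational mechanism, when $U$ is a sufficiently large polynomial in $n$.

| Requirement on payments | $d=1$ | $d=2$ | Fixed $d$ |
|---|---|---|---|
| None | $\tilde O(n)$ | $\tilde O(n)$ | $\tilde O(n)$ |
| No deficit | $\tilde\Theta(n^{4/3})$ | $\tilde\Theta(n^{3/2})$ | $\tilde\Theta(n^{1+d/(d+2)})$ |
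| At least 99% of VCG revenue | $\tilde\Theta(n^{4/3})$ | $\tilde\Theta(n^{3/2})$ | $\tilde\Theta(n^{1+d/(d+2)})$ |
| No agent is paid | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^2)$ |

The first row uses step 1 of Algorithm 1 with $h_j=0$. The upper bound in the last row uses an $\epsilon$ small enough that $t\ge n$, so that every path reaches $\tau=1/4$ and the payments are exactly VCG.

### 6.2 Complements

The sublinear number of quotes depends on substitutes. One bidder with complementary values can restore the need for almost $n$ of them.

**Theorem 10.** Consider two goods and all normalized integer valuations with marginal values in $\{0,\dots,U\}$, where $U$ is a sufficiently large polynomial in $n$. For a suitable supply, every protocol that implements a 1-admissible mechanism requires some agent to send $n-1$ bits in the worst case.

*Proof.* Supply $k_0=\binom n2$ units of each good, and let $\theta=2k_0+1$. Agent $j<n$ has valuation $\theta\min\{x_1,j\}$. Agent $n$ has valuation $\varphi(\min\{x_1,x_2\})$, where $\varphi(k)=2k_0k-k^2+\beta(k)$ and $\beta$ is a 0–1 function supported on $\{1,\dots,n-1\}$. The increments of $\varphi$ lie in $[0,2k_0]$, so the VCG payment of agent $j<n$ is $\varphi(j)$. Scale all valuations as before, so that the error in Lemma 8 is $\eta<1/(2n+2)$.

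Suppose agent $j$ instead had valuation $\theta\min\{x_2,k_0-j\}$. Agent $n$ would receive $j$ pairs, and everyone else would be satiated. Removing any one agent would not help the others, because an additional pair requires a unit of each good. VCG revenue would be zero, so the absence of a deficit forces $b_j(v_{-j})\le n\eta$.

At the original profile, agent $j$ therefore pays an amount within $(n+1)\eta<1/2$ of $\varphi(j)$. The payments reveal all $n-1$ bits of $\beta$, and only agent $n$ holds them. ∎

## 7 Conclusion

For a fixed number of substitute goods, an auction can keep the four guarantees of the VCG mechanism, and nearly all of its revenue, with about $n^{d/(d+2)}$ prices in place of one per marginal economy. No smaller exponent is possible.

The result is asymptotic, and we have not tried to reduce its logarithmic factors. Our auction also moves prices in both directions and asks for values along with bundles. Whether the same exponent can be reached by an ascending auction that collects only demands remains open.

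## A Omitted Proofs

*Proof of Lemma 4.* Write $f^*=\min_Bf$. Since $\hat f\le f$ and $\overline f\ge f^*$, the set $Z$ always contains every $\tau$-minimizer. Its widths therefore lie in $[1/(4\Lambda),2U]$, and each $\ell_{ab}$ is one of the $O(\log nU)$ powers of two in $[1/(8\Lambda M),2U]$.

*The quotes.* Let $\mathcal Q(z)$ consist of $0$ and the least points of certain cells. A cell is included if its shape is in the above range and, for every $a<b$, its interval for $p_a-p_b$ is within $2M\ell_{ab}$ of $z_a-z_b$. There are $\tilde O(1)$ such cells.

If $z$ is a $\tau$-minimizer, then $z\in Z$ at every iteration. Since $w_{ab}<2M\ell_{ab}$, every cell that the search uses is included. In particular, the search terminates. The coordinates of a least point are sums of bounds that define its cell, so they are dyadic rationals with $O(\log nU)$ bits.

*The gap.* Clearly $\underline f\le f^*\le\overline f$. Consider the final set $Z$, with widths $w$ and hull $A$. Let $c\in Z$ be the center given by Lemma 1(b). For $\lambda\in[1/2,1]$, define

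$$Z_\lambda=c+\lambda(Z-c),\qquad A_\lambda=c+\lambda(A-c)=\langle Z_\lambda\rangle,\qquad\Omega(\lambda)=\max_{A_\lambda}f-f^*.$$

Let $\Delta=1/(2m)$ and $\zeta=16D+1$, so that $\zeta/M=\Delta/D$. Fix $\lambda\in[1/2,1-\Delta]$, and put $\delta=\Omega(\lambda+\Delta)/(16D)$.

Take any $z\in Z_\lambda\subseteq Z$. The least point $q$ of a cell containing $z$ has been quoted, and $\|q-z\|_w\le1/M$. The points $z\pm\zeta(q-z)$ are within $\Delta/D$ of $z$, so they lie in $A_{\lambda+\Delta}$. On the segment between them, $f$ takes values in $[f^*,f^*+16D\delta]$.

Convexity along this segment gives $|f(q)-f(z)|\le\delta$. It also gives $s\cdot(q-z)\le\delta$, where $s$ is the subgradient obtained at $q$. Consequently,

$$\overline f\le f(z)+\delta\qquad\text{and}\qquad f(z)\le\hat f(z)+2\delta\qquad\text{for all }z\in Z_\lambda.\tag{10}$$

Let $\hat p$ minimize $\hat f$ over $B$. Then $\hat p\in Z$, so $z=(c+\hat p)/2$ lies in $Z_\lambda$. By (10) and the convexity of $\hat f$,

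$$\overline f\le\hat f(z)+3\delta\le\tfrac12(\overline f+\tau)+\tfrac12\underline f+3\delta.$$

That is,

$$\overline f-\underline f\le\tau+6\delta.\tag{11}$$

By (10) and (11), on $Z_\lambda$ we have $f\le\overline f+\tau+2\delta\le f^*+2\tau+8\delta$. Applying Lemma 1(a) to $f-f^*$ yields

$$\Omega(\lambda)\le2D\tau+\tfrac12\,\Omega(\lambda+\Delta).$$

Use this at the $m-1$ values $\lambda=\frac12+\Delta,\dots,1-\Delta$. Since $\Omega(1)\le\Lambda$ and $2^{1-m}\Lambda\le1/4\le\tau$, we obtain $\Omega(\frac12+\Delta)\le4D\tau+\tau\le5D\tau$. For $\lambda=1/2$ this means $\delta\le5\tau/16$, and (11) gives $\overline f-\underline f<3\tau$. ∎
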